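# Pricing and Empty Container Repositioning in General Shipping Networks: A Vanishing Optimality Gap in Large Nondegenerate Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies joint pricing and empty container repositioning on an arbitrary strongly connected shipping network with multi-period transit times. The model is the stationary, long-run average network version of the two-depot model of Lu, Lee and Lee (2020). Mean demand is of order $n$, and the bounded additive noise is of order $\sqrt n$ and independent over time. We assume smooth data and a nondegenerate static solution.

We construct a policy from electrical currents in the time-expanded network. For large $n$, its profit per period is within $O(n^{-1/4})$ of the exact optimum, in absolute terms. The constant depends on the graph but is uniform over transit times up to $\exp(n^{1/5})$. The policy needs a number of operations polynomial in $n$ and the transit times.

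For nonsingular shocks, we also show that an effective resistance determines how far the optimal profit lies below a static newsvendor bound. On a fixed network whose round-trip times have a common divisor, this resistance is of order $n^{1/4}$. It is $O(\log n)$, uniformly in the transit times, whenever the round-trip times are coprime. Its expectation over random coprime schedules is bounded when there are at least three independent loops.

**Key words:** Empty container repositioning; dynamic pricing; transit times; asymptotic optimality; effective resistance; duality.

## 1 Introduction

A container that leaves one port today becomes the supply of another port several weeks later. A freight rate quoted on one sailing therefore affects the stock of empty containers across a liner's network long after the vessel has left. An exact dynamic program (DP) must record the load of every vessel at sea, and it is too large to solve even for short routes.

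Lu, Lee and Lee (2020) formulate this problem for two ports. They replace the in-transit loads by fixed numbers, characterize the optimal policy of the resulting model, and test it numerically for transit times of two and three periods. They leave open how to treat more than two ports, and how to bound the optimal profit when transit times are longer.

In this paper, we answer both questions for large stationary markets under the long-run average criterion. Demand on each leg has mean of order $n$ and bounded noise of order $\sqrt n$. Throughout, the data are smooth, the static planning problem is nondegenerate, $n$ is large, and transit times are at most $\exp(n^{1/5})$.

Our approach rests on one observation. An unexpected shipment leaves one container too many at its destination and one too few at its origin. The liner must undo this displacement by changing later prices, empty shipments and safety stocks. Each change has a roughly quadratic cost, so the cheapest correction is an electrical current in the time-expanded network. We write $R$ for the sum of the corresponding effective resistances.

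Under the assumptions above, we obtain three results.

1. We give a policy whose profit per period is within $C(1+R)/\sqrt n$ of the exact optimum (Theorem 2). This gap is $O(n^{-1/4})$ on every network, although revenue is of order $n$ and safety stock costs are of order $\sqrt n$. The prices of every optimal policy are close to ours.
2. We determine the amount by which the optimal profit falls short of a static bound that already includes safety stock costs (Theorem 3). For nonsingular shocks it is of order $R$, up to a vanishing term.
3. We show that the arithmetic of the round-trip times governs $R$ (Theorem 1). A single loop, including every two-depot system, has $R$ of order $n^{1/4}$, which is the worst possible. Coprime round-trip times reduce $R$ to at most a logarithm. This logarithm can occur with two loops, and it disappears on average with three.

Section 2 discusses earlier work and Section 3 presents the model. Section 4 constructs the resistor network and the policy. Section 5 gives the upper bound and the optimality results, and Section 6 concludes. All proofs are in the appendices.

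## 2 Literature Review

Without pricing, optimal repositioning policies for two ports are characterized by Song (2007) and Ng et al. (2012), in models with no in-transit state. For several ports, Li et al. (2007) and Zhang et al. (2014) build heuristics from single-port threshold rules. Topaloglu and Powell (2007) add prices to stochastic fleet management by approximate dynamic programming. The closest work to ours is Lu et al. (2020), whose dynamics, costs and sequence of events we adopt. We are not aware of an earlier guarantee against the exact optimum for their model on a general network.

A second stream studies pricing in closed networks of vehicles. Banerjee et al. (2022) and Elmachtoub and Shi (2026) prove approximation ratios for static prices. Balseiro et al. (2021) and Kanoria and Qian (2024) give asymptotically optimal dynamic policies. With deterministic travel times, Chen et al. (2024) obtain a relative loss of order $n^{-2/3}$, up to logarithms. These models lose unmet demand instead of leasing, so their rates cannot be compared directly with ours. They bound a relative or per-customer loss, whereas our total gap per period tends to zero.

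For general multistage convex programs, Zhang and Jaillet (2025) obtain algorithms whose cost is exponential in a power of the inverse accuracy. Such bounds do not give polynomial time at the accuracy considered here.

Several of our tools come from elsewhere. Linear responses to demand shocks go back to Holt et al. (1960) and appear in pricing in Jasin (2014). Wang and Wang (2022) show that comparing with the DP itself can give a much smaller gap than comparing with a fluid bound. Our upper bound uses linear penalties derived from an approximate solution, in the spirit of Brown et al. (2010) and Brown and Smith (2014). Yu et al. (2020) use effective resistances on the spatial graph to express static prices. Our resistors lie on the time-expanded graph, which is why the arithmetic of transit times appears. Finally, bounding a level set through its sumsets is an idea of Halász (1977).

## 3 The Model

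### 3.1 Dynamics

A liner serves a strongly connected directed graph with port set $P$ and leg set $E$. Parallel legs are allowed and self-loops are not. Leg $e=(i,j)$ has one sailing per period and an integer transit time $L_e\ge1$. Let $L=\max_eL_e$.

The market size is $n$, and $\sigma=n^{-1/2}$. We count containers and money in units of $n$. In period $t$, events occur as follows:

1. The liner sets prices, or equivalently expected demands $\lambda_{e,t}$, and earns expected net revenue $r_e(\lambda_{e,t})$.
2. The demands $\lambda_{e,t}+\sigma\xi_{e,t}$ are observed.
3. The liner adds $u_{e,t}\ge0$ empty containers at unit cost $c_e$, and the vessels leave.

Loads and port stocks satisfy
$$z_{e,t}=\lambda_{e,t}+\sigma\xi_{e,t}+u_{e,t},\qquad I_{i,t}=I_{i,t-1}+\sum_{e\in\mathrm{in}(i)}z_{e,t-L_e}-\sum_{e\in\mathrm{out}(i)}z_{e,t}.\tag{1}$$
A negative stock represents leased containers. Port $i$ incurs the cost $G_i(I_{i,t})$, where $G_i(I)=h_iI^++b_iI^-$. The liner owns $N$ containers, so
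$$\sum_iI_{i,t}+\sum_e\sum_{s=t-L_e+1}^{t}z_{e,s}=N.\tag{2}$$
The initial state is any state satisfying (2).

The profit in period $t$ is
$$\Pi_t=\sum_e\big(r_e(\lambda_{e,t})-c_eu_{e,t}\big)-\sum_iG_i(I_{i,t}).$$
A nonanticipative policy earns
$$g=n\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\Pi_t$$
per period in the original monetary units. Let $g^*$ be the supremum over all such policies. For two ports, these are the dynamics and costs of Lu et al. (2020).

**Assumption 1.** *For a constant $\delta\in(0,1)$:*

*(i) The vectors $\xi_t$ are i.i.d. with mean zero, and $|\xi_{e,t}|\le1/\delta$. Their components may be dependent.*

*(ii) Each $\lambda_{e,t}$ is chosen from an interval $\Lambda_e\subset[\delta,1/\delta]$, on which $\delta\le-r_e''\le1/\delta$ and $|r_e'''|\le1/\delta$.*

*(iii) $c_e>0$ and $0<h_i,b_i\le1/\delta$.*

### 3.2 The Static Problem

Let $D_i=\sum_{e\in\mathrm{out}(i)}\xi_e$ be the total noise at port $i$. The static problem chooses expected demands $\lambda_e\in\Lambda_e$, safety stocks $\sigma y_i$ and empty shipments $u_e(\xi)\ge0$. It maximizes the expected one-period profit with
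$$I_i=\sigma(y_i-D_i)-\sum_{e\in\mathrm{out}(i)}u_e.$$
The mean loads $z_e=\lambda_e+\mathbb Eu_e$ must balance at each port, and $\sum_eL_ez_e+\sum_i\mathbb EI_i=N$. Let $g^S$ be $n$ times the optimal value.

For multipliers $\pi_i$ and $\nu$ of these constraints, define the reduced costs
$$w_e=\pi_i-\pi_j+\nu L_e,\qquad\hat c_e=c_e+w_e,\qquad\hat h_i=h_i+\nu,\qquad\hat b_i=b_i-\nu.$$
We call a leg *free* if $\hat c_e=0$ and *priced* otherwise. A port with an outgoing free leg is a *surplus port*. The others are *stocking ports*.

At a stocking port, let $o_i$ be the smallest of $\hat h_i$ and the numbers $\hat c_e$, $e\in\mathrm{out}(i)$. Let $\bar y_i$ minimize the newsvendor cost
$$Q_i(y)=\mathbb E\big[o_i(y-D_i)^++\hat b_i(y-D_i)^-\big].$$

**Assumption 2.** *The static problem has an optimal solution, with expected demands $\bar\lambda_e$ and mean empty shipments $\bar u_e$, and Lagrange multipliers such that:*

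*(i) $[\bar\lambda_e-\delta,\bar\lambda_e+\delta]\subset\Lambda_e$ and $\hat h_i,\hat b_i\ge\delta$.*

*(ii) Priced legs have $\hat c_e\ge\delta$. Free legs have $\bar u_e\ge\delta$ and contain no undirected cycle.*

*(iii) At each stocking port, the minimum defining $o_i$ lies at least $\delta$ below the other candidates. On $[\bar y_i-\delta,\bar y_i+\delta]$, the variable $D_i$ has a density of at least $\delta$. This density and its first two derivatives are bounded by $1/\delta$.*

Apart from smoothness, Assumption 2 excludes ties and binding price limits. It also excludes fleets so large or so small that containers are permanently idle or permanently leased. Trade imbalance is allowed, since the free legs are those that carry empties regularly.

The assumption can be met on every graph. For example, take a positive balanced $\bar\lambda$, revenues $r_e(\lambda)=2\bar\lambda_e\lambda-\lambda^2$, smooth noise densities, $c_e>h_i$, and the best fleet size. Then $\pi=0$ and $\nu=0$, and one $\delta$ works for all $n$ and all transit times.

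Assumptions 1 and 2 are in force throughout. The symbols $C,c,n_0$ and $O(\cdot)$ denote constants that depend only on $\delta$ and the graph $(P,E)$. They do not depend on $n$, $N$ or the transit times. We always take $n\ge n_0$.

The static Lagrangian separates by legs and ports, which identifies the solution.

- Prices satisfy $r_e'(\bar\lambda_e)=w_e$.
- A surplus port ends with zero stock and ships empties only on free legs.
- A stocking port holds safety stock $\sigma\bar y_i$. If $o_i=\hat h_i$, it ships no empties. If $o_i=\hat c_e$, it ships its leftover $\sigma(\bar y_i-D_i)^+$ on leg $e$, which we call its *overflow leg*.

Hence
$$g^S=n\Big(g_0-\sigma\sum_{i\text{ stocking}}Q_i(\bar y_i)\Big),\qquad g_0=\sum_e\big(r_e(\bar\lambda_e)-w_e\bar\lambda_e\big)+\nu N.\tag{3}$$
Because the free legs contain no cycle, a stocking port exists. We label one of them port 1.

## 4 The Electrical Policy

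### 4.1 The Resistor Network

Let $\kappa_e=-r_e''(\bar\lambda_e)$. At a stocking port, put $m_i(y)=\mathbb E(y-D_i)^+$ if the port has an overflow leg, and $m_i=0$ otherwise. A safety stock $\sigma y$ then leaves an expected closing stock $\sigma\mu_i(y)$, where $\mu_i(y)=y-m_i(y)$.

Near $\bar y_i$ we have $\mu_i'\ge c$. Writing $x=\mu_i(y)-\mu_i(\bar y_i)$, Taylor's theorem gives
$$Q_i'(y)/\mu_i'(y)=\rho_ix+\beta_ix^2+O(|x|^3),\qquad c\le\rho_i\le C,\quad|\beta_i|\le C.\tag{4}$$

The time-expanded network has nodes $(i,t)$. The sailing arc $(e,t)$ runs from $(i,t)$ to $(j,t+L_e)$. The waiting arc from $(i,t)$ to $(i,t+1)$ is also labelled $(i,t)$. The *causal network* $\mathcal N$ consists of the arcs that we adjust after a shock in period 0:

| Arcs | Departure times | Resistance $\mathrm{res}(a)$ |
|---|---|---|
| sailings on free legs | $t\ge0$ | $0$ |
| sailings on priced legs | $t\ge1$ | $\kappa_e$ |
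| waiting arcs at stocking ports | $t\ge1$ | $\rho_i/\sigma$ |

We call the arcs in the first row *free* and the others *resistive*. Flows may have either sign. The energy of a flow is $\mathcal E(f)=\sum_a\mathrm{res}(a)f(a)^2$.

Set $H=\lceil n\rceil L^3$. For $H'\in\{H,2H\}$, let $\mathcal N_{H'}$ be the component of $(1,1)$ that remains after deleting the resistive arcs departing at time $H'$ or later. This network is finite. It contains every node of $\mathcal N$ up to time $H'$, because such a node can be joined to port 1 by sailings followed forward or backward.

An extra container on sailing $(e,0)$, where $e=(i,j)$, creates a *source* at $(j,L_e)$. It creates a *sink* at $(i,1)$ if $i$ is a stocking port, and at $(i,0)$ if $i$ is a surplus port. Let $f^e$ be the unit flow of least energy from this source to this sink in $\mathcal N_H$. Define
$$R_e=\mathcal E(f^e),\qquad R=\sum_eR_e,\qquad\varepsilon=\sqrt{\sigma(1+R)}.$$
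Thus $R_e$ is an effective resistance.

### 4.2 Resistance and Round-Trip Times

A *loop* is a simple directed cycle of legs. Let $\ell_1,\ell_2,\dots$ be the round-trip times of the loops. Let $d$ be their greatest common divisor and $M$ their maximum.

**Proposition 1.** *We have $c\,\mathcal I\le1+R\le C\,\mathcal I$, where*
$$\mathcal I=\int_0^1\frac{\sin^2\pi\omega}{W(\omega)+\sigma\sin^2\pi\omega}\,d\omega,\qquad W(\omega)=\sum_k\sin^2\pi\ell_k\omega.$$

The order of $R$ therefore depends on the schedule only through the round-trip times. The direction of the trade imbalance plays no role.

**Theorem 1.** *We always have $R\le Cn^{1/4}$. More precisely:*

*(i) If $d\ge2$, then*
$$c\,n^{1/4}\frac dM\le1+R\le C\Big(n^{1/4}\frac dM+\log\big(1+\min\{M/d,n\}\big)\Big).$$

*(ii) If $d=1$, then $1+R\le C\log(1+\min\{M,n\})$. This order is attained when there are exactly two loops, with round-trip times $M$ and $M-2$ for odd $M$.*

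*(iii) Suppose $|E|-|P|+1\ge3$. Draw the $L_e$ independently and uniformly from $\{L_0+1,\dots,2L_0\}$, and let the assumptions hold with the same $\delta$ for every draw. Then $\mathbb E[R\,\mathbf 1_{\{d=1\}}]\le C$ for every $L_0\ge1$.*

To see why divisibility matters, suppose $d\ge2$. The nodes of the time-expanded network then fall into $d$ classes that no sailing connects. A shock at a stocking port moves containers from one class to another. Only changes in safety stock can move them back, and these changes are expensive. When $d=1$, prices and empty shipments suffice.

The number $|E|-|P|+1$ of independent loops acts as the dimension in which a correction can spread. The orders $n^{1/4}$, $\log n$ and $1$ parallel the growth of lattice resistance in dimensions one, two and three, which underlies Pólya's recurrence theorem.

### 4.3 Construction of the Policy

The policy answers each shock with its current $f^e$. It adds a second family of currents to account for the quadratic term in (4).

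**Currents.** For $\alpha=(k,e,e')$ with $0\le k<H$, define a forcing on the waiting arcs of stocking ports:
$$F^\alpha(i,\tau)=(2-\mathbf 1_{\{k=0\}})\,\beta_i\,f^e(i,\tau)\,f^{e'}(i,\tau+k).$$
Set $F^\alpha=0$ on all other arcs. Let $f^\alpha$ be the circulation on $\mathcal N_{2H}$ that minimizes
$$\tfrac12\mathcal E(f)+\sigma^{-1}\sum_aF^\alpha(a)f(a).$$
We call these indices *second order*. The indices $\alpha=e\in E$ are *first order*, and $F^e=0$. All currents are extended by zero to the remaining arcs.

Each $f^\alpha$ has a node potential $\varphi^\alpha$ on its network $\mathcal N_{H'}$ (see Appendix A). We normalize it by $\varphi^\alpha(1,H')=0$. We put $\varphi^\alpha(i,0)=\varphi^\alpha(i,1)$ at stocking ports, and $\varphi^\alpha=0$ at all other nodes outside $\mathcal N_{H'}$. For every sailing or waiting arc $a$ departing at a time $\tau\ge0$, the *voltage* is
$$V^\alpha(a)=\varphi^\alpha(\text{tail of }a)-\varphi^\alpha(\text{head of }a).$$

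**Signals.** Let $\sigma y_{i,t}$ be the safety stock chosen below. The *shock* on an overflow leg $e$ out of $i$ is
$$\eta_{e,t}=\xi_{e,t}+(y_{i,t}-D_{i,t})^+-m_i(y_{i,t}).$$
On all other legs, $\eta_{e,t}=\xi_{e,t}$.

The *nominal shock* $\bar\eta_t$ is defined in the same way with $\bar y_i$ in place of $y_{i,t}$. Nominal shocks are i.i.d. with mean zero, and we denote their covariance matrix by $\Sigma$. Put $\eta_t=\bar\eta_t=0$ for $t\le0$. The signals are the bounded martingale differences
$$\zeta^e_s=\eta_{e,s},\qquad\zeta_s^{(k,e,e')}=\bar\eta_{e,s}\bar\eta_{e',s-k}-\mathbf 1_{\{k=0\}}\Sigma_{ee'}.$$

For a kernel $\chi=(\chi^\alpha(\tau))_{\alpha,\tau\ge0}$, write
$$[\chi]_t=\sum_{s=1}^tA_s\sum_\alpha\chi^\alpha(t-s)\,\zeta^\alpha_s,\tag{5}$$
where $A_s\in\{0,1\}$ is the safeguard described next. Define
$$Z_{e,t}=[f(e,\cdot)]_t,\quad J_{i,t}=[f(i,\cdot)]_t,\quad v_{e,t}=[\sigma V(e,\cdot)]_t,\quad v_{i,t}=[\sigma V(i,\cdot)]_t.$$

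**Safeguard.** Fix a small constant $\gamma\le\delta/4$ that depends only on $\delta$. Given the past, the period-$s$ term of (5) is linear in the entries of $\eta_s$, $\bar\eta_s$ and $\bar\eta_s\bar\eta_s^\top-\Sigma$. These entries lie in a fixed box.

We set $A_s=1$ if, at every point of this box, adding the period-$s$ term keeps the partial sums of all $\sigma Z_{e,t}$, $J_{i,t}$, $v_{e,t}$ and $v_{i,t}$ with $t\ge s$ in $[-\gamma,\gamma]$. Otherwise we set $A_s=0$. Then $A_s$ is known before the demand of period $s$, and on every sample path
$$|\sigma Z_{e,t}|,\ |J_{i,t}|,\ |v_{e,t}|,\ |v_{i,t}|\le\gamma.\tag{6}$$

**Offsets.** For a port or leg $a$, a leg $e$, and $t>3H$, let
$$X_{a,t}=\sum_{\tau,e'}f^{e'}(a,\tau)\,\bar\eta_{e',t-\tau},\qquad\bar v_{e,t}=\sigma\sum_{e'}V^{e'}(e,0)\,\bar\eta_{e',t}.$$
At each stocking port, define the constant $x_i^0$ by
$$\mu_i'(\bar y_i)\big(\rho_ix_i^0+\beta_i\mathbb EX_{i,t}^2\big)=\mathbb E\big[\bar v_{e,t}\mathbf 1_{\{D_{i,t}<\bar y_i\}}\big].\tag{7}$$
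Here $e$ is the overflow leg of $i$, and the right side is zero if there is none. To preserve the fleet size, let $z_e^0=-\sum_ix_i^0/\ell_1$ on the legs of the first loop, and $z_e^0=0$ elsewhere.

**Decisions.** Put $x_{i,t}=x_i^0+J_{i,t}$. Let $y_{i,t}$ solve $\mu_i(y_{i,t})=\mu_i(\bar y_i)+x_{i,t}$. The target decisions are:

| Leg | $\tilde\lambda_{e,t}-\bar\lambda_e$ | $\tilde u_{e,t}$ |
|---|---|---|
| free | $\sigma z_e^0$ | $\bar u_e+\sigma Z_{e,t}$ |
| overflow | $\sigma\big(z_e^0+Z_{e,t}-m_i(y_{i,t})+m_i(\bar y_i)\big)$ | $\sigma(y_{i,t}-D_{i,t})^+$ |
| other | $\sigma(z_e^0+Z_{e,t})$ | $0$ |

The target stock is $\tilde I_{i,t}=\sigma(y_{i,t}-D_{i,t})-\sum_{e\in\mathrm{out}(i)}\tilde u_{e,t}$ at stocking ports, and $\tilde I_{i,t}=0$ at surplus ports.

The *electrical policy* chooses
$$u_{e,t}=\tilde u_{e,t},\qquad\lambda_{e,t}=\tilde\lambda_{e,t}-\sigma(1-A_{t-1})\eta_{e,t-1}.$$
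A shock rejected by the safeguard is thus reversed on the next sailing. During finitely many initial periods, the policy also makes a deterministic price adjustment, described in the proof of Lemma 1.

**Lemma 1.** *The electrical policy is feasible and nonanticipative. After a deterministic start-up time its stocks are $O(\sigma)$. Its decisions and stocks in period $t$ then equal their targets unless $A_s=0$ for some $s\in[t-L,t]$.*

Given the static solution and the one-period expectations above, the construction solves $O(H)$ linear systems of size $O(H)$. Each period then takes a number of arithmetic operations polynomial in $H$, together with one evaluation of $m_i$ and $\mu_i^{-1}$ per port.

## 5 Upper Bound and Optimality Gap

The potentials that generate the policy also certify it. We treat $p_{i,t}=[\sigma\varphi(i,\cdot)]_t$ as a random correction to the value of a container at port $i$. The processes $p$ and $v$, and all targets, are functions of the noise alone. They are therefore defined whichever policy the liner follows.

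Let $q_e(\lambda)=r_e(\bar\lambda_e)+w_e(\lambda-\bar\lambda_e)-r_e(\lambda)$ and $\hat G_i(I)=\hat h_iI^++\hat b_iI^-$. For any policy, define the reduced and penalized costs
$$k_t=\sum_e\big(q_e(\lambda_{e,t})+\hat c_eu_{e,t}\big)+\sum_i\hat G_i(I_{i,t}),$$
$$K_t=k_t-\sum_ev_{e,t}z_{e,t}-\sum_iv_{i,t}I_{i,t}.$$
Let $\tilde k_t$ and $\tilde K_t$ be their values at the targets. Let $S_T$ be the sum of the absolute values of all stocks and in-transit loads at the end of period $T$. We write $O^*(\cdot)$ when the constant may depend on the instance and the policy, but not on $T$.

**Lemma 2.** *For any policy with finite expected costs,*
$$\sum_{t\le T}\mathbb E\,\Pi_t=Tg_0-\sum_{t\le T}\mathbb EK_t+O^*(1+\mathbb ES_T).$$
*The same holds with $k_t$ in place of $K_t$.*

We can now drop the links between periods and minimize the conditional mean of $K_t$. This takes one scalar convex minimization per leg and per stocking port, whatever the transit times. The resulting upper bound can be estimated by simulation. The next lemma shows that the targets nearly attain it.

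**Lemma 3.** *Let $L\le\exp(n^{1/5})$. For any policy and any $t>3H$,*
$$\mathbb EK_t\ge\mathbb E\tilde K_t-C\sigma^2\varepsilon^2+\frac\delta4\sum_e\mathbb E(\lambda_{e,t}-\tilde\lambda_{e,t})^2.$$

Our main result follows. Let $g^{\mathrm{el}}$ denote the profit per period of the electrical policy.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $n\ge n_0$ and $L\le\exp(n^{1/5})$.*

*(i) The optimality gap satisfies*
$$0\le g^*-g^{\mathrm{el}}\le C\,\frac{1+R}{\sqrt n}=O(n^{-1/4}).$$
*If the round-trip times are coprime, the gap is at most $Cn^{-1/2}\log(1+\min\{M,n\})$.*

*(ii) Every policy that earns at least $g^*-\Delta$ satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_e\mathbb E(\lambda_{e,t}-\tilde\lambda_{e,t})^2\le C\sigma^2\Big(\Delta+\frac{1+R}{\sqrt n}\Big).$$

Part (ii) describes the optimal prices of the exact DP. The expected demands they induce differ from our targets by a vanishing fraction of the noise scale $\sigma$.

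The next theorem identifies the optimal profit. Define
$$\Gamma=\frac12\sum_{e,e'}\Sigma_{ee'}\sum_a\mathrm{res}(a)f^e(a)f^{e'}(a).$$
With independent noise across legs and no overflow legs, $\Gamma=\frac12\sum_e\mathrm{Var}(\xi_e)R_e$.

**Theorem 3.** *Under the hypotheses of Theorem 2,*
$$|g^S-g^*-\Gamma|\le Cn^{-1/4}(1+R)^{3/2}=O\big(n^{-1/8}(1+R)\big).$$
*If, in addition, all eigenvalues of $\Sigma$ are at least $\delta$, then*
$$c(1+R)\le1+g^S-g^*\le C(1+R).$$

Theorems 1 and 3 together give a dichotomy.

**Corollary 1.** *Fix the graph and the transit times. Let Assumptions 1 and 2 and the eigenvalue condition hold with one $\delta$ for all large $n$. Then $g^S-g^*$ is bounded if the round-trip times are coprime, and is of exact order $n^{1/4}$ otherwise.*

For instance, take two loops and a fleet sized so that $\nu=0$. Round trips of six and eight weeks give the same static value as round trips of six and seven weeks. The first schedule nevertheless earns less, by an amount of order $n^{1/4}$ per period. The static problem cannot detect this difference.

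## 6 Concluding Remarks

We have solved the stationary pricing and repositioning problem on general networks, up to a vanishing absolute error, in large nondegenerate markets. One resistor network supplies the policy, the upper bound and the optimal profit. It also shows that the two-depot shuttle is a worst case for absorbing demand shocks.

The results have limits. We have not quantified $n_0$, tested the policy numerically, or tracked how the constants grow with the graph. The analysis requires independent shocks over time and a nondegenerate static solution. Seasonal data, which Lu et al. (2020) allow, are not covered, and neither is competition between liners.

# Appendices

## A Background Results

**Potentials.** Consider a finite connected network whose zero-resistance arcs contain no cycle. Among flows with prescribed net outflows, $\frac12\mathcal E(f)+\sigma^{-1}\sum_aF(a)f(a)$ has a unique minimizer. The first-order conditions along cycles show that $\mathrm{res}(a)f(a)+F(a)/\sigma$ is the drop of a node potential along $a$. For a unit flow with $F=0$, the drop from source to sink equals $\mathcal E(f)$.

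**Rerouting** (cf. Lyons and Peres 2016, Chapter 2). Map the nodes of one network into another, and replace each arc by a path between the images of its ends. Suppose that:

- each path has at most $C$ arcs;
- each arc of the second network is used at most $C$ times;
- each arc on a path has at most $C$ times the resistance of the arc it replaces.

By Cauchy–Schwarz, rerouting a flow along these paths multiplies its energy by at most $C^3$.

**Martingale moments** (Rio 2009). For martingale differences $Y_s$ and $p\ge2$,
$$\Big\|\sum_sY_s\Big\|_p^2\le(p-1)\sum_s\|Y_s\|_p^2.\tag{8}$$

**Kneser's theorem** (Tao and Vu 2006, Chapter 5). Let $U,U'$ be finite nonempty subsets of an abelian group. If no nonzero translation preserves $U+U'$, then $|U+U'|\ge|U|+|U'|-1$.

## B Technical Lemmas

Lemmas B.1–B.3 do not use Theorem 1, and the proof of Theorem 1 uses only Lemmas B.1 and B.2. A *cluster* is a connected component of the free arcs.

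**Lemma B.1.** *Every cluster is a tree with at most $|P|$ nodes. For a finitely supported flow on $\mathcal N$, the sum of $f(a)^2$ over free arcs is at most $C\mathcal E(f)$ if $f$ is a circulation, and at most $C(1+\mathcal E(f))$ if $f$ is a unit flow.*

*Proof.* The free legs form a forest, so every closed undirected walk on them has zero signed transit time. A cluster therefore contains each port at most once, and is a tree.

Remove a free arc and sum flow conservation over one side of its cluster. This bounds the flow on that arc by the absolute flows on the resistive arcs touching the cluster, plus any source or sink in it. Each resistive arc touches at most two clusters and has resistance at least $c$. Squaring and summing proves the claim. ∎

**Lemma B.2.** *We have $V^\alpha=0$ on all free arcs. On the resistive arcs of $\mathcal N$,*
$$V^\alpha(a)=\mathrm{res}(a)f^\alpha(a)+F^\alpha(a)/\sigma+\mathrm{err}^\alpha(a),\qquad\sum_{\alpha,a}\mathrm{err}^\alpha(a)^2\le\sigma^4.\tag{9}$$

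*Proof.* A cluster lies either wholly inside $\mathcal N_{H'}$ or wholly outside it, which gives the first claim. The error is zero on arcs departing before $H'$. It remains to bound the potential at times $H'$ and later.

Fix $\alpha$ and put $K=2|P|L$. Let $\mathcal E_T$ be the energy of $f=f^\alpha$ on arcs departing at time $T$ or later. Take $H'-H+2K\le T\le H'$. There is then no source, sink or forcing from time $T-K$ onward.

Call an arc *crossing* if it departs before $T$ and arrives at $T$ or later. Flow conservation gives $\sum_{\text{crossing}}f(a)=0$ and
$$\mathcal E_T=\sum_{\text{crossing}}f(a)\big(\varphi(\text{head of }a)-\varphi(1,T)\big).$$
From the head of a crossing arc, go back along that arc, back along sailings to port 1, and forward along waiting arcs to $(1,T)$. This route has at most $CK$ arcs, all departing in $[T-K,T)$. Hence
$$|\varphi(\text{head of }a)-\varphi(1,T)|^2\le(CK/\sigma)(\mathcal E_{T-K}-\mathcal E_T).\tag{10}$$
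There are at most $CK$ crossing arcs, and the cluster argument of Lemma B.1 gives
$$\Big(\sum_{\text{crossing}}|f(a)|\Big)^2\le CK(\mathcal E_{T-K}-\mathcal E_{T+K}).$$
Combining these estimates,
$$\mathcal E_{T+K}\le\mathcal E_T\le CK\sigma^{-1/2}(\mathcal E_{T-K}-\mathcal E_{T+K}).$$
Thus $\mathcal E_{T+K}\le(1-c\sqrt\sigma/K)\,\mathcal E_{T-K}$. Iterating at least $H/(2K)-3$ times yields
$$\mathcal E_{H'-K}\le C\exp(-cn^{3/4}L)\,\mathcal E(f).$$

Every node of $\mathcal N_{H'}$ at time $H'$ or later is joined by free arcs to the head of an arc crossing $H'$. There are at most $CK$ such nodes, and (10) with $T=H'$ bounds their potentials. The number of indices $\alpha$ and their energies are bounded by polynomials in $nL$. The exponential factor therefore proves (9) for $n\ge n_0$. ∎

For a kernel $\chi$ and $k\in\{1,2\}$, let $\|\chi\|_{(k)}^2$ be the sum of $\chi^\alpha(\tau)^2$ over all $\tau$ and all indices $\alpha$ of order $k$.

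**Lemma B.3.** *For $k=1,2$, every port $i$ and every leg $e$,*
$$\|f(i,\cdot)\|_{(k)},\quad\sqrt\sigma\,\|f(e,\cdot)\|_{(k)},\quad\|\sigma V(i,\cdot)\|_{(k)}\ \le\ C\varepsilon^k.$$
*The part of $\sigma V(e,\cdot)$ with $\tau\ge1$ has norm at most $C\sqrt\sigma\,\varepsilon^k$. The part with $\tau=0$ has norm at most $C\varepsilon^{k+1}$.*

*Proof.* The first-order currents have total energy $R\le\varepsilon^2/\sigma$. Hence $\|f(i,\cdot)\|_{(1)}\le C\varepsilon$, and so $\|F(i,\cdot)\|_{(2)}\le C\varepsilon^2$.

For a second-order index, optimality gives $\mathcal E(f^\alpha)=-\sigma^{-1}\sum_aF^\alpha(a)f^\alpha(a)$. By Cauchy–Schwarz, $\mathcal E(f^\alpha)\le(C/\sigma)\sum_aF^\alpha(a)^2$. The currents of order $k$ therefore have total energy at most $C\varepsilon^{2k}/\sigma$. With Lemma B.1, this proves the bounds on currents.

Equation (9) and $\varepsilon^2\ge\sigma$ give the voltage bounds on resistive arcs. From a surplus port $i$, free legs lead to some stocking port $i'$ in some time $\tau'\ge1$. Then $V^\alpha(i,\tau)=V^\alpha(i',\tau+\tau')$ for all $\tau\ge0$, which covers surplus ports.

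Finally, $V^\alpha(e,0)$ is the potential at the sink of $f^e$ minus the potential at its source. It therefore equals $-\sum_af^e(a)V^\alpha(a)$, and
$$V^\alpha(e,0)^2\le R_e\sum_{a\text{ resistive}}V^\alpha(a)^2/\mathrm{res}(a).$$
Summing over the indices of order $k$ gives at most $C\varepsilon^{2k+2}/\sigma^2$. ∎

By Theorem 1,
$$\sigma\le\varepsilon^2\le C\sqrt\sigma.\tag{11}$$
Lemma B.3 and (7) also give $|\bar v_{e,t}|,|x_i^0|,|z_e^0|\le C\varepsilon^2$.

**Lemma B.4.** *Let $L\le\exp(n^{1/5})$, $t>3H$ and $2\le p\le8$.*

*(a) The event $B_t$ that $A_s=0$ for some $s\in[t-3H,t]$ has probability at most $\sigma^{100}$.*

*(b) The $L^p$ norms of $x_{i,t}$, $X_{i,t}$, $\sqrt\sigma Z_{e,t}$ and $\sqrt\sigma X_{e,t}$ are at most $C\varepsilon$.*

*(c) The $L^p$ norms of $x_{i,t}-X_{i,t}$ and $\sqrt\sigma(Z_{e,t}-X_{e,t})$ are at most $C\varepsilon^2$.*

*(d) $\|v_{e,t}-\bar v_{e,t}\|_p\le C\varepsilon\sqrt\sigma$.*

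*Proof.* View the period-$s$ term of (5) as a linear function on the box used in the safeguard. Its coefficients are constants or linear combinations of earlier nominal shocks. Apply (8) first to these combinations and then to the sum over $s$. For every $p\ge2$ and $t\ge1$, this gives
$$\|[\chi]_t\|_p\le C\big(\sqrt p\,\|\chi\|_{(1)}+p\,\|\chi\|_{(2)}\big).\tag{12}$$
The same bound holds for a partial sum whose last term is maximized over the box.

For the kernels in the safeguard, Lemma B.3 makes the right side at most $C(\sqrt p\,\varepsilon+p\varepsilon^2)$. Take $p$ to be a small constant times $\varepsilon^{-2}$, so that this is at most $\gamma/3$. Markov's inequality and a union bound over at most $3H$ future periods give
$$\mathbb P(A_s=0)\le CH\exp(-cn^{1/4})\quad\text{for all }s.$$
Since $H\le2n\exp(3n^{1/5})$, part (a) follows.

Part (b) follows from (8), (12) and Lemma B.3, and its bound on $x_{i,t}$ holds for all $t\ge1$. Since $|\eta_{e,s}-\bar\eta_{e,s}|\le C|x_{i,s}|$ on overflow legs, we obtain $\|A_s\eta_{e,s}-\bar\eta_{e,s}\|_p\le C\varepsilon$ on every leg.

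Now $x_{i,t}-X_{i,t}$ is the sum of $x_i^0$, the second-order part of $J_{i,t}$, and
$$\sum_{s,e}f^e(i,t-s)(A_s\eta_{e,s}-\bar\eta_{e,s}).$$
By (8) and (12), each has norm at most $C\varepsilon^2$. The argument for legs is the same, which proves (c).

In $v_{e,t}-\bar v_{e,t}$, the terms with $\tau\ge1$ have norm at most $C\varepsilon\sqrt\sigma$. Those with $\tau=0$ have norm at most $C\varepsilon^3$. Part (d) follows from (11). ∎

## C Proofs of Main Results

### Proof of Proposition 1

*Step 1: a network on the integers.* For each loop $k$, join every $t\in\mathbb Z$ to $t+\ell_k$ by a *loop edge* of resistance 1. Also join $t$ to $t+1$ by a *unit edge* of resistance $1/\sigma$.

A square-summable unit flow from 0 to 1 has Fourier transforms $\hat f_k$ on the loop edges and $\hat f_0$ on the unit edges. They satisfy
$$\sum_k(1-\mathrm e^{2\pi\mathrm i\ell_k\omega})\hat f_k(\omega)+(1-\mathrm e^{2\pi\mathrm i\omega})\hat f_0(\omega)=1-\mathrm e^{2\pi\mathrm i\omega}.$$
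The energy is $\int_0^1\big(\sum_k|\hat f_k|^2+|\hat f_0|^2/\sigma\big)\,d\omega$. Minimizing separately for each $\omega$ shows that the least energy is $\mathcal I$. Clearly $\mathcal I\ge c$.

*Step 2: the lower bound.* Fix simple directed paths from port 1 to each port $i$ and back. Let $t_i^+$ and $t_i^-$ be their transit times, with $t_1^\pm=0$. For $e=(i,j)$,
$$t_i^++L_e-t_j^+=(t_i^++L_e+t_j^-)-(t_j^++t_j^-).\tag{13}$$
Each bracket is the length of a closed walk with at most $2|P|$ legs. It is therefore a sum of at most $2|P|$ round-trip times.

Take $e\in\mathrm{out}(1)$. Adding one unit on $(e,0)$ to $f^e$ gives a unit flow from $(1,0)$ to $(1,1)$. Give all sailings resistance 1 and all waiting arcs resistance $1/\sigma$. By Lemma B.1, this flow then has energy at most $C(1+R_e)$.

Map $(i,t)$ to $t-t_i^+$. Waiting arcs become unit edges, and by (13) sailings become bounded paths of loop edges. Choosing the paths to be translation invariant bounds how often an edge is used. Rerouting gives $\mathcal I\le C(1+R)$.

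*Step 3: the upper bound.* Write $t=qM+s$ with $0\le s<M$, and let $\psi(t)=|q|M+s$. This map fixes the nonnegative integers and is at most two-to-one.

For $1\le\ell\le M$, the value $\psi(t+\ell)$ is either $\psi(t)+\ell$ or $\psi(t)+\ell-2M$. Each edge can thus be replaced by an edge of the same type, followed if necessary by two backward edges of length $M$. Rerouting gives a unit flow from 0 to 1 on the nonnegative integers, with energy at most $C\mathcal I$.

For any $\tau\ge1$, now map $t\ge0$ to $(1,t+\tau)$. Replace unit edges by waiting arcs. Replace a loop edge by the walk that goes forward from port 1 to the loop, forward around it, and backward to port 1 along the same connecting legs. All these arcs depart at time $\tau$ or later. Hence $\mathcal N$ carries a unit flow from $(1,\tau)$ to $(1,\tau+1)$ with energy at most $C\mathcal I$.

Let $e=(i,j)$. From the source $(j,L_e)$, sail forward to some node $(1,\tau)$. From $(i,1)$, leg $e$ followed by the same route leads to $(1,\tau+1)$. This gives a unit flow from the source to $(i,1)$.

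If $i$ is a surplus port, we join $(i,1)$ to $(i,0)$ in the same way, using a route to port 1 that begins with a free leg. In both cases we obtain a unit flow $f'$ in $\mathcal N$ from source to sink, with $\mathcal E(f')\le C\mathcal I$.

Since $\varphi^e$ has finite support, (9) yields
$$R_e=\sum_af'(a)V^e(a)\le\big(\sqrt{R_e}+C\sigma^2\big)\sqrt{\mathcal E(f')}.$$
Therefore $1+R\le C\mathcal I$. ∎

### Proof of Theorem 1

Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer. The integrand of $\mathcal I$ is at most $1/(W+\sigma)$.

*Step 1: a counting bound.* Put $M_0=M/d$. For $a\in\mathbb Z/M_0\mathbb Z$, let $s_a=\max_k\langle(\ell_k/d)\,a/M_0\rangle$. The integers $\ell_k/d$ are coprime, so $s_a>0$ for $a\ne0$. We claim that
$$\#\{a\ne0:s_a\le s\}\le8sM_0\quad\text{for all }s>0.\tag{14}$$

This is trivial for $s\ge1/8$. Otherwise, let $U=\{a:s_a\le s\}$ and $m=\lfloor1/(4s)\rfloor\ge1/(8s)$. Every sum of at most $m$ copies of $U$ contains 0 and lies in $\{a:s_a\le1/4\}$.

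The latter set contains no nontrivial subgroup, because every nontrivial finite subgroup of $\mathbb R/\mathbb Z$ has a point at distance at least $1/3$ from 0. Hence no nonzero translation preserves any of these sumsets. Repeated use of Kneser's theorem gives $M_0\ge m(|U|-1)+1$, which proves (14).

*Step 2: upper bounds.* Let $W_0(\omega)=W(\omega/d)$. Then $1/(W+\sigma)$ and $1/(W_0+\sigma)$ have the same integral over $[0,1]$.

Write $\omega=(a+\theta)/M_0$ with $|\theta|\le1/2$. We have $\langle M_0\omega\rangle=|\theta|$ and $\max_k\langle(\ell_k/d)\omega\rangle\ge s_a-|\theta|$. Thus $W_0(\omega)\ge c(\theta^2+s_a^2)$. The interval indexed by $a$ therefore contributes at most
$$\frac{C}{M_0(s_a+\sqrt\sigma)}.$$
By (14), the intervals with $a\ne0$ contribute in total at most
$$C\sum_{r=1}^{M_0-1}\frac1{r+M_0\sqrt\sigma}\le C\log(1+\min\{M_0,n\}).$$
The interval $a=0$ contributes at most $Cn^{1/4}d/M$.

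When $d=1$, that interval is $|\omega|\le1/(2M)$. There $\sin^2\pi\omega\le\sin^2\pi M\omega\le W(\omega)$, so the integrand of $\mathcal I$ is at most 1. With Proposition 1, this proves both upper bounds and $R\le Cn^{1/4}$.

*Step 3: lower bounds.* If $d\ge2$, at least $d/3$ fractions $a/d$ lie in $[1/4,3/4]$. Within $\sqrt\sigma/(8M)$ of each, we have $W\le C\sigma$ and $\sin^2\pi\omega\ge c$. These intervals are disjoint, so $\mathcal I\ge cd/(M\sqrt\sigma)$.

For loops of lengths $M$ and $M-2$ with $M$ odd, take $\omega=\frac12+(k/2+\theta)/M$. Here $k$ is odd, $1\le k\le M/4$ and $|\theta|\le1/2$. Then $\sin^2\pi\omega\ge c$ and $W\le C(\theta^2+k^2/M^2)$. Hence
$$\mathcal I\ge c\sum_{k\text{ odd},\ k\le M/4}\frac1{k+M\sqrt\sigma}.$$
Together with $\mathcal I\ge c$, this gives $\mathcal I\ge c\log(1+\min\{M,n\})$.

*Step 4: random transit times.* Choose a spanning tree that contains all but one leg of the first loop. Its fundamental cycles have signed lengths $\ell=\ell_1$ and $\ell^{(2)},\dots,\ell^{(r)}$, where $r=|E|-|P|+1\ge3$.

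By (13), these lengths are integer combinations of the round-trip times with bounded coefficients. Conversely, every round-trip time is an integer combination of them. Also $|\ell^{(k)}|\le C\ell$ and $\ell\le CL_0$.

Now let $s_a=\max_{k\ge2}\langle\ell^{(k)}a/\ell\rangle$ for $a\in\mathbb Z/\ell\mathbb Z$. If $d=1$, then $s_a>0$ for $a\ne0$. The argument of Step 2, with modulus $\ell$, gives
$$\mathcal I\le1+\frac C\ell\sum_{a\ne0}\frac1{s_a}.$$

Condition on the transit times of the tree and of the first loop. The remaining $\ell^{(k)}$ are independent, and each is uniform on $L_0$ consecutive integers.

Let $q$ be the denominator of $a/\ell$ in lowest terms. Modulo 1, $\ell^{(k)}a/\ell$ equals any given multiple of $1/q$ with probability at most $1/q+1/L_0\le C/q$. A positive $s_a$ is at least $1/q$, and $r-1\ge2$. Hence $\mathbb P(0<s_a\le s)\le Cs^2$ for all $s$. It follows that $\mathbb E[s_a^{-1}\mathbf 1_{\{s_a>0\}}]\le C$, which proves (iii). ∎

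### Proof of Lemma 1

At $\tau=0$, currents vanish except on free legs. So $y_{i,t}$ and $\lambda_{e,t}$ are known before $\xi_t$.

By (6), $|x_{i,t}|\le2\gamma$ for large $n$. For small $\gamma$, the level $y_{i,t}$ is therefore well defined, and $|y_{i,t}-\bar y_i|\le C|x_{i,t}|\le\delta/2$. Moreover, $u_{e,t}\ge0$ and $|\lambda_{e,t}-\bar\lambda_e|\le\gamma+C\sigma\le\delta/2$.

Define the *reference state* as follows. Every sailing carries $\bar\lambda_e+\bar u_e+\sigma z_e^0$. Stocking ports hold $\sigma(\mu_i(\bar y_i)+x_i^0)$, and surplus ports hold nothing. These loads balance, and the state satisfies (2).

Started from this state, the policy produces the loads
$$z_{e,t}=\bar\lambda_e+\bar u_e+\sigma\big(z_e^0+Z_{e,t}+\eta_{e,t}-(1-A_{t-1})\eta_{e,t-1}\big).$$
Their deviation from the reference loads is the sailing part of a sum of time-shifted circulations of three kinds.

1. An accepted shock contributes $f^e$, plus one unit on $(e,0)$, minus one unit on the waiting arc $(i,0)$ if $i$ is a stocking port.
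2. An accepted second-order signal contributes $f^\alpha$.
3. A rejected shock contributes $+1$ on $(e,0)$ and on the waiting arc $(j,L_e)$, and $-1$ on $(e,1)$ and on the waiting arc $(i,0)$.

Since (1) is flow conservation, the deviations of the stocks are the waiting parts of the same sum. The stocks are therefore $O(\sigma)$.

Suppose that no shock is rejected in $[t-L,t]$. Then $I_{i,t}=0$ at surplus ports. At stocking ports,
$$I_{i,t}=\sigma\Big(\mu_i(y_{i,t})-\sum_{e\in\mathrm{out}(i)}\eta_{e,t}\Big)=\tilde I_{i,t}.$$

For another initial state, compare each port's stock plus inbound loads with its reference value. By (2), the excesses sum to zero, so they are the net outflows of a signed flow on the legs. Add this flow to the expected demands, in finitely many installments of size at most $\delta/4$. From $L$ periods after the last installment, the state agrees with the one started from the reference state. ∎

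### Proof of Lemma 2

By definition,
$$\mathbb Ek_t=g_0-\mathbb E\,\Pi_t+\mathbb E\Big[\sum_ew_ez_{e,t}+\nu\sum_iI_{i,t}-\nu N\Big].$$
Multiplying (1) by $\pi_i$ and summing gives $\sum_{t\le T}\sum_e(\pi_i-\pi_j)z_{e,t}=O^*(1+S_T)$. Summing (2) gives
$$\sum_{t\le T}\Big(\sum_eL_ez_{e,t}+\sum_iI_{i,t}-N\Big)=O^*(1+S_T).$$
This proves the claim for $k_t$.

The process $p_{i,t}$ is bounded, because its kernel has finite support. Multiplying (1) by $p_{i,t}$ and summing gives
$$\sum_{t\le T}\Big[\sum_e(p_{i,t}-p_{j,t+L_e})z_{e,t}+\sum_i(p_{i,t}-p_{i,t+1})I_{i,t}\Big]=O^*(1+S_T).$$
The signals are martingale differences. Given the history through period $t$, the two coefficients therefore have conditional means $v_{e,t}$ and $v_{i,t}$. Taking expectations proves the claim for $K_t$. ∎

### Proof of Lemma 3

Let $\mathbb E_{t-1}$ condition on everything known before $\xi_t$. Apart from the term $-\sigma\sum_ev_{e,t}\xi_{e,t}$, which is the same for all policies, $K_t$ equals
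$$\sum_e\big[q_e(\lambda_{e,t})-v_{e,t}\lambda_{e,t}\big]+\sum_i\Big[\sum_{e\in\mathrm{out}(i)}(\hat c_e-v_{e,t})u_{e,t}+\hat G_i(I_{i,t})-v_{i,t}I_{i,t}\Big].\tag{15}$$
We compare each bracket with its value at the targets.

*Step 1: prices.* Let $Y_e=q_e'(\tilde\lambda_{e,t})-\mathbb E_{t-1}v_{e,t}$. Since $q_e''\ge\delta$, the conditional mean of the bracket of leg $e$ exceeds its target value by at least
$$Y_e(\lambda_{e,t}-\tilde\lambda_{e,t})+\frac\delta2(\lambda_{e,t}-\tilde\lambda_{e,t})^2\ge-\frac{Y_e^2}\delta+\frac\delta4(\lambda_{e,t}-\tilde\lambda_{e,t})^2.$$
On a free leg, $v_{e,t}=0$ and $|Y_e|\le C\sigma\varepsilon^2$.

On a priced leg, (9) gives $\mathbb E_{t-1}v_{e,t}=\sigma\kappa_eZ_{e,t}$ up to $O(\sigma^3)$ in $L^2$. By Lemma B.4(b),
$$\|\tilde\lambda_{e,t}-\bar\lambda_e-\sigma Z_{e,t}\|_4\le C\sigma\varepsilon,\qquad\|\tilde\lambda_{e,t}-\bar\lambda_e\|_4\le C\sqrt\sigma\,\varepsilon.\tag{16}$$
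Since $q_e'(\lambda)=\kappa_e(\lambda-\bar\lambda_e)+O((\lambda-\bar\lambda_e)^2)$, we obtain $\|Y_e\|_2\le C\sigma\varepsilon$.

*Step 2: surplus ports.* On free legs, $\hat c_e-v_{e,t}=0$. By (6), all other terms in the port's bracket are nonnegative. At the targets, the bracket is zero.

*Step 3: stocking ports.* Under any policy,
$$I_{i,t}+\sum_{e\in\mathrm{out}(i)}u_{e,t}=\sigma(y-D_{i,t})$$
for some $y$ known before $\xi_t$.

By (6) and Assumption 2, the coefficients of $u_{e,t}$, $I_{i,t}^+$ and $I_{i,t}^-$ in (15) are at least $\delta/2$. The cheapest use of a leftover container is the same as in the static solution. The conditional mean of the port's bracket is therefore at least $\sigma\Psi(y)$, where
$$\Psi(y)=Q_i(y)-v_{i,t}\mu_i(y)-\mathbb E_{t-1}\big[v_{e,t}(y-D_{i,t})^+\big].$$
The last term is present only if $i$ has an overflow leg $e$. Note that $v_{i,t}$ is known before $\xi_t$, because $V^\alpha(i,0)=0$. At the targets, the conditional mean equals $\sigma\Psi(y_{i,t})$.

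The function $\Psi$ is the conditional mean of a combination of $(y-D_{i,t})^+$ and $(y-D_{i,t})^-$, with coefficients at least $\delta/2$. Hence $\Psi(y)-\frac\delta2\mathbb E|y-D_i|$ is convex. It follows that $\Psi$ is convex, and is strongly convex with modulus $\delta^2$ on $[\bar y_i-\delta,\bar y_i+\delta]$.

By (6), $|\Psi'(y_{i,t})|\le C\gamma\le\delta^3/2$ for small $\gamma$. A global minimizer thus lies within $\delta/2$ of $y_{i,t}$, and
$$\Psi(y_{i,t})-\min_y\Psi(y)\le\Psi'(y_{i,t})^2/(2\delta^2).\tag{17}$$

*Step 4: the derivative at the target.* Write $x=x_{i,t}$, $y=y_{i,t}$ and $X=X_{i,t}$. By (4),
$$\Psi'(y)=\mu_i'(y)\big(\rho_ix+\beta_ix^2+O(|x|^3)-v_{i,t}\big)-\mathbb E_{t-1}\big[v_{e,t}\mathbf 1_{\{D_{i,t}<y\}}\big].\tag{18}$$
Expanding $X^2$ shows that $[F(i,\cdot)]_t=\beta_i(X^2-\mathbb EX^2)$ outside $B_t$. By (9), Lemma B.4(a) and Hölder's inequality,
$$v_{i,t}=\rho_iJ_{i,t}+\beta_i(X^2-\mathbb EX^2)$$
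up to $O(\sigma^3)$ in $L^2$.

Lemma B.4(b) and (c) give $\|x^2-X^2\|_2\le C\varepsilon^3$ and $\|x^3\|_2\le C\varepsilon^3$. Also $|\mu_i'(y)-\mu_i'(\bar y_i)|\le C|x|$. Up to $O(\varepsilon^3)$ in $L^2$, the first term of (18) is therefore
$$\mu_i'(\bar y_i)\big(\rho_ix_i^0+\beta_i\mathbb EX^2\big).$$
The conditional expectation in (18) differs from $\mathbb E[\bar v_{e,t}\mathbf 1_{\{D_{i,t}<\bar y_i\}}]$ by at most
$$\mathbb E_{t-1}|v_{e,t}-\bar v_{e,t}|+C\varepsilon^2|x|.$$
The two constants cancel by (7). Lemma B.4(d) and (11) now give $\|\Psi'(y_{i,t})\|_2\le C\varepsilon\sqrt\sigma$.

By (17), no policy improves on the target bracket of port $i$ by more than $C\sigma^2\varepsilon^2$ in expectation. Summing over legs and ports proves the lemma. ∎

### Proof of Theorem 2

After the start-up time, the electrical policy has $K_t=\tilde K_t$ outside $B_t$, and both quantities are bounded by $C$. Lemmas 2 and B.4(a) give
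$$\sum_{t\le T}\mathbb E\,\Pi_t^{\mathrm{el}}=Tg_0-\sum_{t\le T}\mathbb E\tilde K_t+O(T\sigma^4)+O^*(1).\tag{19}$$

Consider any policy with $g>-\infty$. Revenue is bounded and $c_e,h_i,b_i>0$, so $\sum_{t\le T}\mathbb ES_t=O^*(T)$. Hence some $T'\in[T-\sqrt T,T]$ has $\mathbb ES_{T'}=O^*(\sqrt T)$. The profit earned after $T'$ is at most $O^*(\sqrt T)$.

Apply Lemma 2 at $T'$, then Lemma 3, and then (19). Since $\tilde K_t$ and $\lambda_{e,t}$ are bounded, this yields
$$\sum_{t\le T}\mathbb E\,\Pi_t+\frac\delta4\sum_{t\le T}\sum_e\mathbb E(\lambda_{e,t}-\tilde\lambda_{e,t})^2\le\sum_{t\le T}\mathbb E\,\Pi_t^{\mathrm{el}}+CT\sigma^2\varepsilon^2+O^*(\sqrt T).$$
Multiply by $n/T$ and take lower limits. Because $n\sigma^2\varepsilon^2=(1+R)/\sqrt n$ and $g^{\mathrm{el}}\le g^*$, both parts follow. Theorem 1 supplies the explicit rates. ∎

### Proof of Theorem 3

Equation (19) also holds with $\tilde k_t$ in place of $\tilde K_t$. Moreover,
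$$\mathbb E\tilde k_t=\sum_e\mathbb Eq_e(\tilde\lambda_{e,t})+\sigma\sum_{i\text{ stocking}}\mathbb EQ_i(y_{i,t}).$$
A free leg contributes $O(\sigma^2\varepsilon^4)$. For a priced leg, Taylor's theorem, (16), Lemma B.4 and $\sqrt\sigma\le\varepsilon$ give
$$\mathbb Eq_e(\tilde\lambda_{e,t})=\tfrac12\kappa_e\sigma^2\,\mathbb EX_{e,t}^2+O(\sigma\varepsilon^3).$$
Integrating (4) and using Lemma B.4 gives
$$\mathbb EQ_i(y_{i,t})-Q_i(\bar y_i)=\tfrac12\rho_i\,\mathbb EX_{i,t}^2+O(\varepsilon^3).$$
The nominal shocks are independent over time, so
$$\frac12\sum_{e\text{ priced}}\kappa_e\,\mathbb EX_{e,t}^2+\frac12\sum_{i\text{ stocking}}\frac{\rho_i}\sigma\,\mathbb EX_{i,t}^2=\Gamma.$$
With (3), we obtain $g^S-g^{\mathrm{el}}=\Gamma+O(\varepsilon^3/\sigma)$. By Theorem 2 the same holds for $g^S-g^*$, since $\varepsilon^2\le\varepsilon^3/\sigma$. The first claim follows from $\varepsilon^3/\sigma=n^{-1/4}(1+R)^{3/2}$ and Theorem 1.

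Finally, $2\Gamma$ is the trace of the product of $\Sigma$ with the Gram matrix of the currents $f^e$ in the energy inner product. That Gram matrix has trace $R$. Under the eigenvalue condition, $\delta R/2\le\Gamma\le CR$, which proves the second claim for $n\ge n_0$. ∎

### Proof of Corollary 1

For fixed transit times, Theorem 1 shows that $R$ is bounded when $d=1$ and is of exact order $n^{1/4}$ when $d\ge2$. The second part of Theorem 3 completes the proof. ∎
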